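\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\X}{\mathsf X}
\newcommand{\K}{\mathsf K}
\newcommand{\HH}{\mathsf H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rad}{\mathfrak R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator*{\argmax}{argmax}

\title{Training with a single dropout schedule:\\ width-free convergence, decoding and optimality}
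\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider training with continuous-time dropout when the random batches are drawn once and then frozen. The optimizer sees the batches, so estimates at a fixed control do not apply, and \'Alvarez-L\'opez and Hern\'andez left this case open. We settle it by comparing the sets of all trajectories that the full and the sampled model can produce. For $p$ Lipschitz neurons on $\R^d$ and a schedule with step $h$ and $N$ neuron activations in total, the expected Hausdorff distance between these sets is $\mathcal O(h+\sqrt{\min\{d,p\}/N})$. For entire flow maps in the uniform norm it is $\mathcal O(h+m\sqrt{d/N}\log^2(2N))$, where $m$ is the number of parameters of one neuron. The bounds are uniform in the width, and hold even if almost all neurons are never activated. An explicit decoder converts any control of the sampled model into a control of the full model with nearly the same objective. A nonconvex training problem of arbitrary width thus reduces, at accuracy $\varepsilon$, to one with $\widetilde{\mathcal O}(\varepsilon^{-2})$ neurons. For wide systems, no algorithm that inspects $N$ neurons approximates the optimal value with a worst-case error of smaller order than $\min\{1,\sqrt{d/N}\}$. By contrast, minimizing the unmodified dropout objective over $M$ frozen schedules with keep rate $\pi\le1/2$ leaves a worst-case error of exact order $\min\{1,(\pi M)^{-1/2}\}$ as $h\to0$.
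\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Random batch methods replace a large sum of vector fields by a small random part of it, which is renewed at short time intervals. The potential saving is greatest in optimal control and in the training of neural ODEs, where the dynamics must be integrated many times. A common practice is to draw the batches once and hand the resulting cheap problem to an optimizer \cite{KZ}. What does the solution of that problem say about the original one?

\'Alvarez-L\'opez and Hern\'andez \cite{AH} formulated dropout for neural ODEs as a random batch method. They proved a mean-square error of order $h$ at each fixed control, and deduced the consistency of training with the \emph{expected} objective. They point out in \cite[Section~6]{AH} that this says nothing about a control selected with knowledge of the schedules, and they list training with finitely many schedules as an open direction.

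The difficulty is real. A measurable control can follow the mask at any switching rate, and we show that the unmodified objective is inconsistent for every finite number of independent schedules. Moreover, the largest savings occur when most neurons are never activated, and the sampled problem assigns no control to those neurons.

Our main result is that one schedule is nevertheless enough. The two models need not behave alike under the same control, but they produce nearly the same \emph{set} of flows. The distance between these sets is governed by the total number of activations, whatever the width, and a control can be carried from one model to the other by an explicit procedure.

\subsection{Contributions}

Let $p$ be the width, $r$ the batch size, $h=1/n$ the switching step, and $N=nr$ the number of activations.

\begin{enumerate}
\item \textbf{Convergence of the set of trajectories.}
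The trajectory sets of the full and sampled models are at expected Hausdorff distance $\mathcal O(h+\sqrt{(d\wedge p)/N})$ (Theorem~\ref{thm:traj}). The neurons are only assumed bounded and Lipschitz in the state. The constant is independent of the width and of the keep rate.

\item \textbf{Convergence of the set of flow maps.}
If each neuron is Lipschitz in its $m$ parameters, the distance between the sets of flow maps, uniformly over all inputs, is $\mathcal O(h+m\sqrt{d/N}\log^2(2N))$ (Theorem~\ref{thm:flow}). The same schedule therefore serves all data sets and all transported distributions.

\item \textbf{Training with one schedule.}
Once the penalty is reweighted like the field, the sampled optimal value approximates the full one at these rates. A decoder turns near-minimizers of the sampled problem into near-minimizers of the full problem (Theorem~\ref{thm:train}). No convexity, uniqueness, growth condition or time regularity of the controls is required.

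\item \textbf{Matching lower bounds.}
The rate $\sqrt{(d\wedge p)/N}$ is exact for the pick-one scheme. For wide systems, no adaptive randomized algorithm that inspects $N$ neurons improves on it (Theorem~\ref{thm:lower}). We also determine the error of the unmodified objective with $M$ frozen schedules (Theorem~\ref{thm:plain}).
\end{enumerate}

\subsection{Related work}

\paragraph{Random batch methods in optimal control.}
Random batch methods were introduced for particle systems in \cite{JLL}. Veldman and Zuazua \cite{VZ} proved convergence of schedule-dependent optimal controls for linear-quadratic problems in which the state matrix is sampled and the control operator is not; see also \cite{HZ}. Frozen batches were used numerically for a nonlinear problem in \cite{KZ}. Here the problem is nonconvex and the controls sit inside the sampled terms, as in \cite{AH}. Sample average approximations of control problems with random parameters are studied in \cite{MM,AMS}, where Monte Carlo rates in the number of scenarios are obtained. Theorem~\ref{thm:plain} is of that type, whereas our main results use a single scenario.

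\paragraph{Dropout and random features.}
Errors of order $1/n+1/\sqrt N$ appear in the comparison of deep residual networks with their limit, without dropout in \cite{Ch} and with masks resampled at each step in \cite{MC}. Those results follow gradient descent over a bounded training horizon and do not concern minimizers. Random feature bounds \cite{RR} approximate a given shallow network by a sampled one. We need both directions, for all controls at once, and through a nonlinear flow.

\paragraph{Averaging and aggregative optimization.}
Theorem~\ref{thm:traj} is a quantitative, dynamic form of the law of large numbers for random sets \cite{AV}, from which we take the use of support functions. It is also an averaging theorem for control systems; see \cite{Ga} for a stochastic setting and \cite{Gr} for a rate with exponent $1/3$ in a deterministic slow--fast setting. For static aggregative problems, \cite{BLOPW} combines best responses with random selection, and \cite{LP} transfers solutions of a convex problem between two populations of agents, with an error given by their Kantorovich--Rubinstein distance. Our decoder combines the random selection of \cite{BLOPW} with Blackwell's approachability iteration \cite{Bl}. Our hard instances use nearly orthogonal directions, as in Feldman's lower bound for empirical risk minimization \cite{Fe}.

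\subsection{Roadmap}

Section~\ref{sec:form} sets up the models. Section~\ref{sec:main} states the convergence theorems and describes the decoder. Section~\ref{sec:design} contains the lower bounds and compares costs, and Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\wedge$, $\vee$ for minimum and maximum. The norm $\|\cdot\|$ is Euclidean, and $B_R$ is its closed ball of radius $R$. The letter $C$ denotes constants that depend only on the number $L$ of Assumption~\ref{ass}, and $c$ denotes positive absolute constants.

\section{Formulation}\label{sec:form}

\subsection{Full model}

For $i\in[p]$, let $\K_i\subset\R^m$ be a nonempty compact set and let $f_i:\R^d\times\K_i\to\R^d$ be a vector field, called a \emph{neuron}. Put $\mathcal U=L^\infty(0,1;\prod_i\K_i)$. For $\vartheta\in\mathcal U$, let $\Phi^\vartheta_t$ be the flow of
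\begin{equation}\tag{$\mathsf{FM}$}\label{FM}
\dot x_t=\frac1p\sum_{i\in[p]}f_i(x_t,\vartheta_{i,t}),\qquad t\in(0,1).
\end{equation}
This is the model of \cite{AH}, rescaled so that different widths can be compared. The inputs lie in a compact set $\X\subset\R^d$, which carries a probability measure $\mu$. The objective is
\begin{equation}\label{eq:J}
J(\vartheta)=\int_0^1\frac1p\sum_{i\in[p]}R_i(\vartheta_{i,t})\diff t
+\int_\X\Big[g(\Phi^\vartheta_1(x),x)+\int_0^1\ell(\Phi^\vartheta_t(x),x)\diff t\Big]\diff\mu(x),
\end{equation}
with optimal value $V=\inf_{\mathcal U}J$. The second argument of the losses $g$ and $\ell$ accounts for labels. In \cite{AH}, $\mu$ is an empirical measure and the penalties $R_i$ are quadratic.

\subsubsection*{Standing assumptions}

Condition (A0) below is always in force, and (A1) only where stated.

\begin{assumption}\label{ass}
Let $L\ge2$.
\begin{itemize}
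\item[\rm(A0)] We have $\X\subset B_L$. The functions $f_i$ and $R_i$ are continuous and bounded in norm by $L$. The functions $f_i$, $g$ and $\ell$ are $L$-Lipschitz in their first argument. The losses are measurable, and $g(0,\cdot),\ell(0,\cdot)\in L^1(\mu)$.
\item[\rm(A1)] Each $\K_i$ has diameter at most $L$, and $f_i(x,\cdot)$ and $R_i$ are $L$-Lipschitz.
\end{itemize}
\end{assumption}

\begin{example}
For a neural ODE, $f_i(x,\theta)=w\,\sigma(\langle a,x\rangle+b)$ with $\theta=(w,a,b)$ and $m=2d+1$. The neurons may differ arbitrarily from one another. For instance, $\K_i$ may be a neighbourhood of a pretrained parameter, or the inner weights of neuron $i$ may be fixed. Bounded Lipschitz activations satisfy (A0) and (A1) on bounded parameter sets. For ReLU, see Remark~\ref{rem:growth}.
\end{example}

\subsection{Random model}

Fix $n\ge1$ and $r\in[p]$, and set
\[
h=1/n,\qquad t_k=kh,\qquad I_k=[t_{k-1},t_k),\qquad \pi=r/p,\qquad N=nr.
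\]
Draw independent batches $\mathcal B_1,\dots,\mathcal B_n\subset[p]$ by one of two schemes. In \emph{fixed-size sampling}, $\mathcal B_k$ is a uniform subset of size $r$; the case $r=1$ is called \emph{pick-one}. In \emph{Bernoulli dropout}, each neuron belongs to $\mathcal B_k$ independently with probability $\pi$. The fixed partitions of \cite{AH} reduce to pick-one when each block is regarded as one neuron.

A \emph{slot} is a pair $a=(k,i)\in\mathcal S\coloneqq[n]\times[p]$. The \emph{schedule} is the set $\omega=\{(k,i):i\in\mathcal B_k\}$ of active slots, so that $\E|\omega|=N$. The random model of \cite{AH} is
\begin{equation}\tag{$\mathsf{RM}$}\label{RM}
\dot{\hat x}_t=\frac1r\sum_{i\in\mathcal B_k}f_i(\hat x_t,\vartheta_{i,t}),\qquad t\in I_k,
\end{equation}
and we denote its flow by $\hat\Phi^\vartheta_t$. Taking one Euler step per interval gives the \emph{sampled network}
\begin{equation}\tag{$\mathsf{SN}$}\label{SN}
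\Xi^\eta_0(x)=x,\qquad
\Xi^\eta_k(x)=\Xi^\eta_{k-1}(x)+\frac1N\sum_{i\in\mathcal B_k}f_i\big(\Xi^\eta_{k-1}(x),\eta_{k,i}\big),\qquad k\in[n].
\end{equation}
Its control $\eta\in\mathcal U_\omega\coloneqq\prod_{(k,i)\in\omega}\K_i$ is finite-dimensional, and a forward pass costs $|\omega|$ neuron evaluations.

\begin{remark}\label{rem:growth}
Under fixed-size sampling, it suffices that $\|f_i(x,\theta)\|\le L(1+\|x\|)$. The trajectories of all three models then stay in the ball of radius $(1+L)e^L$. Composing $f_i$, $g$ and $\ell$ with the projection onto this ball changes no trajectory and no objective, and gives (A0) with a larger $L$. This covers ReLU neurons, and also the squared loss with bounded labels.
\end{remark}

\section{Main results}\label{sec:main}

We record flows at the grid times, as elements of the Banach space
\[
E=C(\X;\R^d)^n,\qquad \|\gamma\|_E=\max_{k\in[n]}\sup_{x\in\X}\|\gamma_k(x)\|.
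\]
The three models generate the subsets
\[
\mathcal F=\{(\Phi^\vartheta_{t_k})_k:\vartheta\in\mathcal U\},\quad
\mathcal F^{\rm RM}_\omega=\{(\hat\Phi^\vartheta_{t_k})_k:\vartheta\in\mathcal U\},\quad
\mathcal F^{\rm SN}_\omega=\{(\Xi^\eta_k)_k:\eta\in\mathcal U_\omega\}.
\]
With $d_H$ the Hausdorff distance in $E$, define
\[
\HH(\omega)=d_H(\mathcal F,\mathcal F^{\rm RM}_\omega)\vee d_H(\mathcal F,\mathcal F^{\rm SN}_\omega).
\]
The suprema over controls are part of $\HH(\omega)$. A bound on $\E\HH$ therefore applies to controls chosen after the schedule has been revealed.

\subsection{Trajectory-level}\label{ss:traj}

\begin{theorem}\label{thm:traj}
Suppose that $\X$ is a single point. Then, for both sampling schemes,
\begin{equation}\label{eq:traj}
\E\,\HH\le C\Big(h+\sqrt{\frac{d\wedge p}{N}}\Big).
\end{equation}
\end{theorem}

The constant does not involve $\pi$, whereas the fixed-control bound of \cite{AH} grows exponentially in $1/\pi$. In particular, \eqref{eq:traj} is informative when $d\ll N\ll p$. A data set of $n_d$ points is covered by stacking the states and dividing by $\sqrt{n_d}$, which replaces $d$ by $n_dd$.

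The usual averaging argument freezes the state on windows of length $\tau$. For pick-one sampling it has to balance $\tau$ against $\sqrt{h/\tau}$, which leads to $h^{1/3}$. Our proof uses no windows. It freezes an entire candidate path, after which the attainable displacements form a convex set in path space. By duality, the sampling error of this set is an empirical process of Hamiltonians, evaluated along state and costate paths of bounded variation. That process is dominated by the maximum of a single random walk in $\R^{2d}$.

\subsection{Distribution-level}\label{ss:flow}

For large data sets, and for the transport of measures, one control must work for all inputs at once. The state is then a map, which is an infinite-dimensional object. The exponent $1/2$ survives.

\begin{theorem}\label{thm:flow}
Assume {\rm(A1)}, and let $\X$ be any compact subset of $B_L$. Then, for both sampling schemes,
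\begin{equation}\label{eq:flow}
\E\,\HH\le C\Big(h+m\sqrt{\frac dN}\,\log^2(2N)\Big).
\end{equation}
\end{theorem}

Thus a residual network built from $N$ randomly selected neurons has, up to this error, the same hypothesis class as the full neural ODE. For $\gamma,\gamma'\in E$ and any probability measure $\nu$ on $\X$, every Wasserstein distance between $(\gamma_k)_\#\nu$ and $(\gamma'_k)_\#\nu$ is at most $\|\gamma-\gamma'\|_E$. Hence \eqref{eq:flow} also bounds the distance between the sets of reachable distributions, simultaneously for all $\nu$.

\subsection{Training consistency}\label{ss:train}

We train the sampled network with the objective
\begin{equation}\label{eq:Jomega}
J_\omega(\eta)=\frac1N\sum_{(k,i)\in\omega}R_i(\eta_{k,i})
+\int_\X\Big[g(\Xi^\eta_n(x),x)+h\sum_{k\in[n]}\ell(\Xi^\eta_k(x),x)\Big]\diff\mu(x).
\end{equation}
The penalty is masked and rescaled in the same way as the field. By compactness, the minimum $V_\omega=\min_{\mathcal U_\omega}J_\omega$ is attained.

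\subsubsection*{The decoder}

Let $\eta\in\mathcal U_\omega$. For a slot $a=(k,i)\in\mathcal S$ and $\theta\in\K_i$, record the contribution of $\theta$ to the state and to the accumulated penalty along the trained trajectory:
\[
v_a(\theta)_l(x)=\one_{\{k\le l\}}\big(f_i(\Xi^\eta_{k-1}(x),\theta),\,R_i(\theta)\big)\in\R^{d+1},\qquad l\in[n],\ x\in\X.
\]
The quantity to be reproduced is $y=\frac1N\sum_{a\in\omega}v_a(\eta_a)$. On such sequences of maps we use the semi-inner product
\begin{equation}\label{eq:inner}
\langle\lambda,\lambda'\rangle_\mu=\frac12\int_\X\Big[\langle\lambda_n,\lambda'_n\rangle+h\sum_{l\in[n]}\langle\lambda_l,\lambda'_l\rangle\Big]\diff\mu.
\end{equation}
Fix a \emph{best response} $b_a(\lambda)\in\argmax_{\theta\in\K_i}\langle\lambda,v_a(\theta)\rangle_\mu$. Computing it is an optimization problem over a single neuron. The decoder has two stages, in which all draws are independent.
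\begin{enumerate}
\item Set $\lambda^0=0$. For $j=1,\dots,N$, draw a uniform slot $a_j\in\mathcal S$ and set
\[
\lambda^j=\lambda^{j-1}+y-v_{a_j}\big(b_{a_j}(\lambda^{j-1})\big).
\]
\item For each slot $a=(k,i)\in\mathcal S$, draw a uniform index $j(a)\in[N]$ and set $\vartheta^\eta_{i,t}=b_a(\lambda^{j(a)-1})$ for $t\in I_k$.
\end{enumerate}
The output $\vartheta^\eta\in\mathcal U$ is piecewise constant. We write $\E_{\rm dec}$ for the expectation over these draws.

In the next two statements, either $\X$ is a point and $\mathsf e$ is the expression in parentheses in \eqref{eq:traj}, or (A1) holds and $\mathsf e$ is the expression in parentheses in \eqref{eq:flow}.

\begin{theorem}\label{thm:train}
For both sampling schemes,
\[
\E\,|V_\omega-V|\le C\mathsf e
\qquad\text{and}\qquad
\E\sup_{\eta\in\mathcal U_\omega}\E_{\rm dec}\big|J(\vartheta^\eta)-J_\omega(\eta)\big|\le C\mathsf e.
\]
Consequently, if $\eta=\eta(\omega)$ is any $\varepsilon$-minimizer of $J_\omega$, then
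\[
\E\,J(\vartheta^\eta)-V\le\varepsilon+C\mathsf e.
\]
\end{theorem}

The second estimate does not require $\eta$ to be optimal. Whatever value a local method reaches on the sampled network is also reached, up to the stated error, by the full model.

The reweighting of the penalty in \eqref{eq:Jomega} matters. The single-schedule objective $\hat J_h(\vartheta,\omega)$ of \cite{AH} is \eqref{eq:J} with $\Phi^\vartheta$ replaced by $\hat\Phi^\vartheta$ and the penalty left unchanged. Its infimum approximates the value of a different problem.

\begin{corollary}\label{cor:wrong}
Suppose that $\min_{\K_i}R_i=0$ for all $i$. Let $V^{(\pi)}$ be the optimal value of \eqref{eq:J} with each $R_i$ replaced by $\pi R_i$. Then
\[
\E\,\Big|\inf_{\vartheta\in\mathcal U}\hat J_h(\vartheta,\omega)-V^{(\pi)}\Big|\le C\mathsf e.
\]
\end{corollary}

In other words, freezing the schedule multiplies the weight decay by the keep rate.

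\section{Design}\label{sec:design}

\subsection{Optimality of a single schedule}\label{ss:lower}

We compare dropout with arbitrary algorithms. An algorithm knows $p$, $d$, the data and the losses. By \emph{inspecting} neuron $i$ it obtains a complete description of $(\K_i,f_i,R_i)$. It may choose the neurons adaptively and at random, and its computing time is unrestricted.

\begin{theorem}\label{thm:lower}
Consider problems with $\X=\{0\}$ that satisfy {\rm(A0)} with $L=2$.
\begin{itemize}
\item[\rm(i)] For all $d,N\ge1$ and $p\ge2$, there is a problem for which pick-one sampling gives
\[
\E\,\HH\ge\E\,[V-V_\omega]\ge c\Big(1\wedge\sqrt{\frac{d\wedge p}{N}}\Big).
\]
\item[\rm(ii)] Let $p\ge360(N\vee d)$. For every algorithm that inspects at most $N$ neurons and returns a number $\widetilde V$, there is a problem on which
\[
\PP\Big(|\widetilde V-V|\ge c\big(1\wedge\sqrt{d/N}\big)\Big)\ge\frac13.
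\]
\end{itemize}
\end{theorem}

For pick-one sampling we have $h=1/N$ and $\HH\le2L$. So (i) matches Theorem~\ref{thm:traj} in $d$, $p$ and $N$ simultaneously. Now let $p\ge360d$ and let $\varepsilon$ be below an absolute constant. By (ii), Theorem~\ref{thm:train} and Markov's inequality, the number of inspections needed to find $V$ within $\varepsilon$ with probability $3/4$ is of exact order
\[
p\wedge\frac d{\varepsilon^2}.
\]
Whenever it is possible to do substantially better than reading the whole system, one frozen dropout schedule is an optimal way of doing so.

\subsection{Several schedules without decoding}\label{ss:plain}

The direction proposed in \cite{AH} is to minimize $\hat J_{h,M}(\vartheta)=\frac1M\sum_{\nu\in[M]}\hat J_h(\vartheta,\omega^\nu)$, with independent schedules $\omega^\nu$, and to use the minimizer directly in the full model. They suggest restricting to finite-dimensional families of controls. This restriction is unnecessary, but for general controls faster switching cannot compensate for a small $M$.

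\begin{theorem}\label{thm:plain}
Consider fixed-size sampling.
\begin{itemize}
\item[\rm(i)] We have
\[
\E\sup_{\vartheta\in\mathcal U}|\hat J_{h,M}(\vartheta)-J(\vartheta)|\le C\Big(\frac1{\sqrt N}+\frac1{\sqrt{\pi M}}\Big).
\]
Hence $\E J(\hat\vartheta)-V$ is at most twice this bound for any minimizer $\hat\vartheta$ of $\hat J_{h,M}$.
\item[\rm(ii)] Let $\pi\le1/2$ and $M\ge1$. There is a smooth problem with $d=m=1$, $L=2$, identical neurons and a quadratic penalty, such that for every $h$ minimizers $\hat\vartheta$ of $\hat J_{h,M}$ exist, and every choice of them satisfies
\[
\E\,J(\hat\vartheta)-V\ge c\Big(1\wedge\frac1{\sqrt{\pi M}}\Big).
\]
\end{itemize}
\end{theorem}

\subsection{Cost--accuracy trade-off}

Following \cite{AH}, we count neuron evaluations per forward pass and per input. Table~\ref{tab} compares three ways of training a wide system to a small accuracy $\varepsilon$ with $n\asymp1/\varepsilon$ steps.

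\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Work per pass & Order at accuracy $\varepsilon$\\
\midrule
Full model, Euler scheme & $np$ & $p/\varepsilon$\\
$M$ frozen schedules, unmodified & $MN=np\cdot\pi M$ & at least $p/\varepsilon^3$ in the worst case\\
One frozen schedule, decoded & $N$ & $m^2d/\varepsilon^2$, up to logarithms\\
\bottomrule
\end{tabular}
\caption{The second row follows from Theorem~\ref{thm:plain}(ii), for $\pi\le1/2$. The third follows from Theorem~\ref{thm:train}, and improves to $d/\varepsilon^2$ for a single input.}
\label{tab}
\end{table}

In the worst case, the unmodified method costs more than the full model. With decoding, neither the size of the nonconvex problem nor the cost of the first stage of the decoder depends on $p$. The width enters only once, in the second stage, which uses one best response for each of the $np$ parameter vectors that it writes.

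\section{Conclusions and discussion}\label{sec:concl}

A frozen dropout schedule does not preserve the map from controls to flows uniformly, but it does preserve the image of that map. This is enough for training. The optimal value is recovered at a rate that is independent of the width and that no algorithm can improve in general, and near-optimal controls are recovered by decoding.

\subsection*{Discussion and limitations}

\noindent\textbf{1. Computation.}
The results reduce the size of the training problem. The sampled problem is still nonconvex, and so are the best responses in general. We make no claim about the time needed to solve them, and we report no numerical experiments. The constants grow exponentially in $L$, through Gr\"onwall's inequality.

\medbreak\noindent\textbf{2. Separate parameters.}
The results of Section~\ref{sec:main} need the constraint set to be a product $\prod_i\K_i$, whereas \cite{AH} also allows coupled constraints. They fail otherwise. If $f_1=\theta$ and $f_2=-\theta$ share one parameter $\theta\in[-1,1]$, the full model cannot move, while the pick-one model can be displaced by any amount in $[-1,1]$.

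\medbreak\noindent\textbf{3. Identical neurons.}
If all triples $(\K_i,f_i,R_i)$ coincide and the batch size is fixed, the sampled network does not depend on $\omega$. Theorems~\ref{thm:traj} and~\ref{thm:flow} then only express that depth can replace width. Their main content concerns heterogeneous neurons.

\subsection*{Further directions}

We do not know whether the logarithms in \eqref{eq:flow} can be removed, nor the optimal dependence on $m$. It would also be useful to compare the sets of flows in $C^1$, since this would give control of transported densities and of likelihood objectives.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Preliminaries}

Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs. For a class $\mathcal G$ of real functions on a common domain, let
\[
\Rad_s(\mathcal G)=\sup_{z_1,\dots,z_s}\E\sup_{\varphi\in\mathcal G}\sum_{j\in[s]}\epsilon_j\varphi(z_j),
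\]
where the points may repeat. This quantity is nondecreasing and subadditive in $s$. We use Doob's $L^2$ inequality, the symmetrization inequality $\E\|\sum_j(Y_j-\E Y_j)\|_*\le2\E\|\sum_j\epsilon_jY_j\|_*$ for independent $Y_j$ and any seminorm $\|\cdot\|_*$, and the following four results.

\begin{itemize}
\item[(F1)] \emph{Vector contraction} \cite{Ma}. Let $\psi_1,\dots,\psi_s$ be $\Lambda$-Lipschitz real functions on $D\subset\R^q$, and let $\mathcal Z\subset D^s$ be bounded. With $\xi_j$ independent and uniform on $\{\pm1\}^q$,
\[
\E\sup_{z\in\mathcal Z}\sum_j\epsilon_j\psi_j(z_j)\le\sqrt2\,\Lambda\,\E\sup_{z\in\mathcal Z}\sum_j\langle\xi_j,z_j\rangle.
\]

\item[(F2)] \emph{Uniform covering} \cite{ABCH}, \cite[Theorem~12.8]{AB}. Let $\fat_\delta(\mathcal G)$ be the largest $s$ for which there are points $z_j$ and levels $c_j$, $j\in[s]$, such that every sign pattern admits $\varphi\in\mathcal G$ with $\epsilon_j(\varphi(z_j)-c_j)\ge\delta$ for all $j$. Suppose that $\mathcal G$ takes values in $[-L,L]$, and let $0<\delta\le L$. Then the restriction of $\mathcal G$ to any $S$ points has a $\delta$-cover in the maximum norm whose cardinality has logarithm at most
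\[
C\big(1+\fat_{c\delta}(\mathcal G)\big)\log^2(4SL/\delta).
\]

\item[(F3)] \emph{Dudley's bound}, in the truncated form of \cite{SST}. If $U\subset[-L,L]^N$ has covering numbers $\mathcal N(\delta)$ in the maximum norm, then for $0<\delta_0\le L$,
\[
\E\sup_{u\in U}\sum_j\epsilon_ju_j\le C\Big(\delta_0N+\sqrt N\int_{\delta_0}^L\sqrt{\log\mathcal N(\delta)}\diff\delta\Big).
\]

\item[(F4)] \emph{Grothendieck's inequality} \cite{Pi}. For a real matrix $W$ and Euclidean vectors $u_\nu,u'_a$ of norm at most one,
\[
\sum_{\nu,a}W_{\nu a}\langle u_\nu,u'_a\rangle\le2\|W\|_{\infty\to1},\qquad
\|W\|_{\infty\to1}\coloneqq\max_{s_\nu,s'_a\in\{\pm1\}}\sum_{\nu,a}W_{\nu a}s_\nu s'_a.
\]
\end{itemize}

\begin{lemma}\label{lem:sym}
For either sampling scheme there is a random finite list of slots $(a_j)_j$, in which each slot appears $\pi$ times on average, such that every seminorm on $\R^{\mathcal S}$ satisfies
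\[
\E\|\one_\omega-\pi\one_{\mathcal S}\|_*\le2\,\E\Big\|\sum_j\epsilon_j\one_{\{a_j\}}\Big\|_*.
\]
Here the signs are independent of the list.
\end{lemma}

\begin{proof}
For Bernoulli dropout, take $\omega$ itself as the list and symmetrize the independent vectors $\one_{\{a\in\omega\}}\one_{\{a\}}$. For fixed-size sampling we use Hoeffding's comparison with sampling with replacement \cite{Ho}. For each $k$, draw $r$ independent uniform slots from $\{k\}\times[p]$; these draws form the list. Complete their distinct values uniformly at random to a set of $r$ slots in $\{k\}\times[p]$. By symmetry, the resulting set $\omega$ has the required law, and $\E[\sum_j\one_{\{a_j\}}\mid\omega]=\one_\omega$. Apply Jensen's inequality and then symmetrize.
\end{proof}

\begin{lemma}\label{lem:bv}
Let $\psi_1,\dots,\psi_s$ be $2L$-Lipschitz on $\R^d\times B_1\subset\R^{2d}$. Let $\mathcal Z$ be the set of sequences $(z_j)_{j\in[s]}$ in $\R^d\times B_1$ with $\|z_s\|+\sum_{j<s}\|z_{j+1}-z_j\|\le6L$. Then
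\[
\E\sup_{z\in\mathcal Z}\sum_j\epsilon_j\psi_j(z_j)\le48L^2\sqrt{ds}.
\]
\end{lemma}

\begin{proof}
Apply (F1), and put $S_j=\xi_1+\dots+\xi_j$. Summation by parts gives
\[
\sum_j\langle\xi_j,z_j\rangle=\langle S_s,z_s\rangle-\sum_{j<s}\langle S_j,z_{j+1}-z_j\rangle\le6L\max_j\|S_j\|.
\]
By Doob's inequality, $\E\max_j\|S_j\|\le2\sqrt{2ds}$.
\end{proof}

\begin{lemma}\label{lem:mom}
If $Y$ is a sum of independent centered variables bounded by one in absolute value, and $v=\E Y^2$, then $\E|Y|\ge\frac12(v\wedge\sqrt v)$.
\end{lemma}

\begin{proof}
We have $\E Y^4\le v+3v^2$, and H\"older's inequality gives $v^3\le(\E|Y|)^2\,\E Y^4$. Hence $\E|Y|\ge v/\sqrt{1+3v}$.
\end{proof}

\subsection*{Proofs of Sections~\ref{ss:traj} and~\ref{ss:flow}}

For $\gamma\in E$, set $\gamma_0=\Id$, and write $\gamma-\Id$ for $(\gamma_l-\Id)_{l\in[n]}$. For $a=(k,i)\in\mathcal S$ and $\theta\in\K_i$, define $v^\gamma_a(\theta)\in E$ by
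\[
v^\gamma_a(\theta)_l(x)=\one_{\{k\le l\}}f_i(\gamma_{k-1}(x),\theta).
\]
This element is continuous in $\theta$, and $\|v^\gamma_a(\theta)\|_E\le L$. Let $A^\gamma_a$ be the closed convex hull of $v^\gamma_a(\K_i)$.

We attach weights to the models: $w_a=1/(np)=\pi/N$ for \eqref{FM}, and $w_a=\one_{\{a\in\omega\}}/N$ for \eqref{RM} and \eqref{SN}. Put
\[
\bar w_k=\sum_iw_{k,i},\qquad \tau_w=L^2\sum_k\bar w_k^2,\qquad A^\gamma_w=\sum_aw_aA^\gamma_a,
\]
where the last sum is a Minkowski sum. For a control $u$ of one of the models, define
\[
Z^\gamma(u)=\sum_{a=(k,i)}\frac{w_a}h\int_{I_k}v^\gamma_a(u_{i,t})\diff t
\qquad\text{or}\qquad
Z^\gamma(u)=\sum_{a\in\omega}w_av^\gamma_a(u_a),
\]
in continuous or discrete time respectively. This is the displacement that $u$ would produce if the fields were evaluated along $\gamma$. In all cases $Z^\gamma(u)\in A^\gamma_w$.

\begin{lemma}\label{lem:res}
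Let $\phi\in E$ be the flow of a control $u$ in one of the three models. For $\gamma\in E$ and $x\in\X$, put $e_l=\|\phi_l(x)-\gamma_l(x)\|$, with $e_0=0$, and $\rho_l=\|(\gamma-\Id-Z^\gamma(u))_l(x)\|$. Then
\begin{equation}\label{eq:res}
|e_l-\rho_l|\le\tau_w+L\sum_{k\le l}\bar w_ke_{k-1},\qquad l\in[n].
\end{equation}
In particular,
\begin{align}
\dist(\phi-\Id,A^\phi_w)&\le\tau_w,\label{eq:fix}\\
\|\phi-\gamma\|_E&\le e^{L\sum_k\bar w_k}\big(\|\gamma-\Id-Z^\gamma(u)\|_E+\tau_w\big).\label{eq:gron}
\end{align}
\end{lemma}

\begin{proof}
In continuous time, the trajectory $x_t$ starting at $x$ has velocity $h^{-1}\sum_iw_{k,i}f_i(x_t,u_{i,t})$ on $I_k$. Therefore
\[
\phi_l(x)-x-Z^\gamma(u)_l(x)=\sum_{k\le l}\sum_i\frac{w_{k,i}}h\int_{I_k}\big[f_i(x_t,u_{i,t})-f_i(\gamma_{k-1}(x),u_{i,t})\big]\diff t.
\]
On $I_k$ we have $\|x_t-\gamma_{k-1}(x)\|\le L\bar w_k+e_{k-1}$, and \eqref{eq:res} follows. For \eqref{SN}, the same computation applies with $\phi_{k-1}(x)$ in place of $x_t$. Taking $\gamma=\phi$ gives \eqref{eq:fix}, and the discrete Gr\"onwall inequality gives \eqref{eq:gron}.
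\end{proof}

Let $\Gamma$ be the set of $\gamma\in E$ with $\sum_{k\in[n]}\sup_x\|\gamma_k(x)-\gamma_{k-1}(x)\|\le2L$. It contains the flows of all three models when $|\omega|\le2N$, and its elements satisfy $\|\gamma\|_E\le3L$. With $\gamma$ ranging over $\Gamma$ and $\lambda$ over the unit ball of the dual space $E^*$, define two classes of functions:
\[
\mathcal G=\big\{(a,\theta)\mapsto\lambda(v^\gamma_a(\theta))\big\},\qquad
\mathcal H=\big\{a=(k,i)\mapsto\max_{\theta\in\K_i}\lambda(v^\gamma_a(\theta))\big\}.
\]
Both are deterministic, contain zero, and take values in $[-L,L]$. Set
\[
\Delta(\omega)=\frac1N\sup_{\psi\in\mathcal H}\Big|\sum_{a\in\mathcal S}(\one_{\{a\in\omega\}}-\pi)\psi(a)\Big|.
\]
Support functions are additive under Minkowski sums. By the Hahn--Banach theorem, the Hausdorff distance between two bounded convex sets is the supremum of the absolute difference of their support functions on the dual unit ball. Hence, if $w$ and $w'$ are the full and the sampled weights,
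\begin{equation}\label{eq:horm}
\sup_{\gamma\in\Gamma}d_H(A^\gamma_w,A^\gamma_{w'})=\Delta(\omega).
\end{equation}
Let $N'$ be the length of the list in Lemma~\ref{lem:sym}, so that $\E N'=N$. Since $0\in\mathcal H$, dropping the absolute value after symmetrization costs a factor of two. Also $\Rad_{N'}\le(1+N'/N)\Rad_N$, by monotonicity and subadditivity. Thus
\begin{equation}\label{eq:DeltaRad}
\E\Delta\le\frac4N\,\E\,\Rad_{N'}(\mathcal H)\le\frac8N\,\Rad_N(\mathcal H).
\end{equation}

\begin{lemma}\label{lem:G}
For any slots $a_j=(k_j,i_j)$ and parameters $\theta_j\in\K_{i_j}$, $j\in[s]$,
\[
\E\sup_{\gamma\in\Gamma}\Big\|\sum_j\epsilon_jv^\gamma_{a_j}(\theta_j)\Big\|_E\le48L^2\sqrt{ds}.
\]
Equivalently, $\Rad_s(\mathcal G)\le48L^2\sqrt{ds}$.
\end{lemma}

\begin{proof}
Order the slots so that $k_1\le\dots\le k_s$. The norm is the supremum, over $l\in[n]$, $x\in\X$ and $u\in B_1$, of $\sum_j\epsilon_j\psi_j(z_j)$, where
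\[
\psi_j(x',P)=\langle P,f_{i_j}(x',\theta_j)\rangle,\qquad
z_j=\big(\gamma_{k_j-1}(x),\one_{\{k_j\le l\}}u\big).
\]
Each $\psi_j$ is $2L$-Lipschitz on $\R^d\times B_1$. The sequence $(z_j)$ is bounded by $3L+1$ and has total variation at most $2L+1$. Since $5L+2\le6L$, Lemma~\ref{lem:bv} applies.
\end{proof}

\begin{lemma}\label{lem:red}
We have $\E\HH\le C(h+\E\Delta+\zeta)$, where $\zeta=\sqrt{d/N}$ in general, and $\zeta=1/\sqrt N$ if $\X$ is a point.
\end{lemma}

\begin{proof}
Fix $\omega$ with $|\omega|\le2N$. We first claim that, in each model and for each $\gamma\in\Gamma$, every point of $A^\gamma_w$ is within $C\zeta$ of some $Z^\gamma(u)$.

Such a point is a limit of sums $\sum_aw_a\E v^\gamma_a(\eta_a)$, where the $\eta_a$ are independent random parameters taking finitely many values. In continuous time, such a sum equals $Z^\gamma(u)$ for the control that divides $I_k$ among the values of $\eta_{k,i}$ in proportion to their probabilities. For \eqref{SN}, symmetrization and Lemma~\ref{lem:G} give
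\[
\E\Big\|\frac1N\sum_{a\in\omega}\big(v^\gamma_a(\eta_a)-\E v^\gamma_a(\eta_a)\big)\Big\|_E\le C\sqrt{d/N}.
\]
If $\X$ is a point, the norm on the left is the running maximum of the norm of a martingale in $\R^d$, and Doob's inequality gives the bound $2L\sqrt{2/N}$ instead. Some realization of $(\eta_a)$ attains the bound, which proves the claim.

Now take two models, one of which is \eqref{FM}, in either order, with weights $w$ and $w'$. Let $\gamma$ be a flow of the first. Then $\gamma\in\Gamma$, and \eqref{eq:fix} and \eqref{eq:horm} give $\dist(\gamma-\Id,A^\gamma_{w'})\le\tau_w+\Delta$. By the claim and \eqref{eq:gron}, the second model has a flow within $C(\Delta+\zeta+\tau_w+\tau_{w'})$ of $\gamma$. This bounds $\HH(\omega)$. The full weights have $\tau=L^2h$. The sampled weights have $\E\tau=L^2n\,\E|\mathcal B_1|^2/N^2\le2L^2h$, because $\E|\mathcal B_1|^2\le r^2+r$.

Finally, if $|\omega|>2N$, then $\HH\le L(1+|\omega|/N)\le3L(|\omega|/N-1)$. Since $\operatorname{Var}|\omega|\le N$, this event contributes at most $3L/\sqrt N$ to $\E\HH$.
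\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
Here $E=(\R^d)^n$. A functional in the dual unit ball has the form $\lambda(Y)=\sum_l\langle u_l,Y_l\rangle$ with $\sum_l\|u_l\|\le1$. The costate $P_k=\sum_{l\ge k}u_l$ lies in $B_1$ and has total variation at most one. Every $\psi\in\mathcal H$ can therefore be written as
\[
\psi(k,i)=H_i(\gamma_{k-1},P_k),\qquad H_i(x,P)=\max_{\theta\in\K_i}\langle P,f_i(x,\theta)\rangle.
\]
The Hamiltonian $H_i$ is $2L$-Lipschitz on $\R^d\times B_1$. Given $N$ slots, order them by time and apply Lemma~\ref{lem:bv} with $z_j=(\gamma_{k_j-1},P_{k_j})$. This gives $\Rad_N(\mathcal H)\le C\sqrt{dN}$, and so $\E\Delta\le C\sqrt{d/N}$ by \eqref{eq:DeltaRad}.

For the bound in terms of $p$, note that for each $i$ the sequence $k\mapsto\psi(k,i)$ is bounded by $L$ and has total variation at most $C$. Summation by parts in $k$ gives
\[
\Delta\le\frac CN\sum_{i\in[p]}\max_{l\in[n]}\Big|\sum_{k\le l}(\one_{\{i\in\mathcal B_k\}}-\pi)\Big|.
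\]
By Doob's inequality, $\E\Delta\le Cp\sqrt{n\pi}/N=C\sqrt{p/N}$. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The dual variables are now measures on $\X$, and Lemma~\ref{lem:bv} no longer applies to $\mathcal H$. We pass from $\mathcal G$ to $\mathcal H$ through covers in the maximum norm, a device used in learning theory in \cite{SST,LDZK}.

If $s$ points are as in the definition of $\fat_\delta(\mathcal G)$, averaging over the signs gives $s\delta\le\Rad_s(\mathcal G)$. Lemma~\ref{lem:G} then yields
\begin{equation}\label{eq:fat}
\fat_\delta(\mathcal G)\le Cd/\delta^2.
\end{equation}

Fix slots $a_1,\dots,a_N$ and set $\delta_0=N^{-1/2}$. By (A1), each $\K_i$ has a $\delta_0$-net $\K'_i\subset\K_i$ with at most $(3L\sqrt N)^m$ points, and the functions in $\mathcal G$ are $L$-Lipschitz in $\theta$. Replacing $\K_i$ by $\K'_i$ in the definition of $\mathcal H$ changes $\sum_j\epsilon_j\psi(a_j)$ by at most $L\sqrt N$. It is therefore enough to consider
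\[
U=\Big\{\Big(\max_{\theta\in\K'_{i_j}}\varphi(a_j,\theta)\Big)_{j\in[N]}:\varphi\in\mathcal G\Big\}\subset[-L,L]^N.
\]
This set involves the values of $\varphi$ at no more than $S=N(3L\sqrt N)^m$ points. Taking maxima is $1$-Lipschitz for the maximum norm, so a $\delta$-cover of $\mathcal G$ on these points gives a $\delta$-cover of $U$. For $\delta\in[\delta_0,L]$ we have $\log(4SL/\delta)\le Cm\log(2N)$. By (F2) and \eqref{eq:fat},
\[
\sqrt{\log\mathcal N(\delta)}\le\frac{Cm\sqrt d\,\log(2N)}\delta.
\]
Now (F3) gives $\Rad_N(\mathcal H)\le Cm\sqrt{dN}\log^2(2N)$. We conclude by \eqref{eq:DeltaRad} and Lemma~\ref{lem:red}.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:train}}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Append the accumulated penalty to the state. That is, use the neurons $(f_i,R_i)$ on $\R^{d+1}$, with inputs $\X\times\{0\}$. They satisfy the same assumptions with $2L$ in place of $L$. In this proof, $E$, $\HH$, $L$ and the flows refer to this augmented system. Theorems~\ref{thm:traj} and~\ref{thm:flow} give $\E\HH\le C\mathsf e$.

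\medbreak\noindent\textbf{Optimal values.}
For $\gamma\in E$, with components $\gamma_k=(\gamma'_k,\gamma''_k)$ valued in $\R^d\times\R$, let
\[
\mathcal L(\gamma)=\int_\X\Big[\gamma''_n(x)+g(\gamma'_n(x),x)+h\sum_k\ell(\gamma'_k(x),x)\Big]\diff\mu(x).
\]
This functional is $C$-Lipschitz for the seminorm $\|\cdot\|_\mu$ induced by \eqref{eq:inner}, and $\|\cdot\|_\mu\le\|\cdot\|_E$. Since the full trajectories are $L$-Lipschitz in time,
\begin{equation}\label{eq:JL}
J_\omega(\eta)=\mathcal L(\Xi^\eta),\qquad |J(\vartheta)-\mathcal L(\Phi^\vartheta)|\le Ch.
\end{equation}
Taking infima gives $|V_\omega-V|\le C(\HH+h)$, which proves the first estimate.

\medbreak\noindent\textbf{First stage of the decoder.}
Fix $\omega$ and $\eta$, let $\gamma=\Xi^\eta$, and let $w$ be the full weights. In the notation of the decoder, $v_a=v^\gamma_a$ and $y=\gamma-\Id$. Apply \eqref{eq:res} to full flows whose distance to $\gamma$ approaches $\dist(\gamma,\mathcal F)\le\HH$. This gives
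\[
\delta\coloneqq\dist(y,A^\gamma_w)\le(1+L)\HH+L^2h,
\]
and in particular $\|y\|_\mu\le L+\delta$. Put
\[
Y_j=v_{a_j}\big(b_{a_j}(\lambda^{j-1})\big),\qquad
\bar Y_j=\frac1{np}\sum_{a\in\mathcal S}v_a\big(b_a(\lambda^{j-1})\big).
\]
Then $\bar Y_j$ is the conditional mean of $Y_j$ given $a_1,\dots,a_{j-1}$. It also maximizes $\langle\lambda^{j-1},\cdot\rangle_\mu$ over $A^\gamma_w$, so that
\[
\langle\lambda^{j-1},y-\bar Y_j\rangle_\mu=\min_{z\in A^\gamma_w}\langle\lambda^{j-1},y-z\rangle_\mu\le\delta\|\lambda^{j-1}\|_\mu.
\]
Let $\beta_j=(\E_{\rm dec}\|\lambda^j\|_\mu^2)^{1/2}$. Expanding the square in $\lambda^j=\lambda^{j-1}+y-Y_j$, we obtain
\[
\beta_j^2\le(\beta_{j-1}+\delta)^2+(2L+\delta)^2.
\]
By induction, $\beta_j\le j\delta+(2L+\delta)\sqrt j$. Next, $\lambda^N=Ny-\sum_jY_j$, and the martingale differences $Y_j-\bar Y_j$ have second moments at most $L^2$. Hence $\bar Y=\frac1N\sum_j\bar Y_j$ satisfies
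\[
\E_{\rm dec}\|y-\bar Y\|_\mu\le2\delta+3L/\sqrt N.
\]

\medbreak\noindent\textbf{Second stage of the decoder.}
Conditionally on the first stage,
\[
Z^\gamma(\vartheta^\eta)=\frac1{np}\sum_{a\in\mathcal S}v_a\big(b_a(\lambda^{j(a)-1})\big)
\]
is an average of $np\ge N$ independent terms of norm at most $L$, and its mean is $\bar Y$. Therefore
\begin{equation}\label{eq:dec}
\E_{\rm dec}\|y-Z^\gamma(\vartheta^\eta)\|_\mu\le2\delta+4L/\sqrt N.
\end{equation}
Apply \eqref{eq:res} to the control $\vartheta^\eta$. For each input it gives $e_l\le\rho_l+L^2h+Lh\sum_{k<l}e_k$, and so $e_l\le\rho_l+C(h+h\sum_k\rho_k)$ by Gr\"onwall's inequality. Taking $L^2(\mu)$ norms yields
\[
\|\Phi^{\vartheta^\eta}-\gamma\|_\mu\le C\big(\|y-Z^\gamma(\vartheta^\eta)\|_\mu+h\big).
\]
Together with \eqref{eq:JL} and \eqref{eq:dec}, this shows that
\[
\E_{\rm dec}|J(\vartheta^\eta)-J_\omega(\eta)|\le C\big(\HH(\omega)+h+N^{-1/2}\big)
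\]
for every $\eta$, which proves the second estimate. The last assertion follows from
\[
J(\vartheta^\eta)-V\le|J(\vartheta^\eta)-J_\omega(\eta)|+\varepsilon+|V_\omega-V|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wrong}]
On inactive slots the control affects only the penalty, whose minimum is zero. The remaining penalty is
\[
\sum_k\int_{I_k}\frac1p\sum_{i\in\mathcal B_k}R_i(\vartheta_{i,t})\diff t
=\sum_k\int_{I_k}\frac1r\sum_{i\in\mathcal B_k}\pi R_i(\vartheta_{i,t})\diff t.
\]
This is the terminal value of the last coordinate of \eqref{RM} for the augmented neurons $(f_i,\pi R_i)$. Replacing the running loss by its Riemann sum costs at most $L^2h|\omega|/N$. Up to this error, $\inf\hat J_h$ is the infimum of $\mathcal L$ over the set $\mathcal F^{\rm RM}_\omega$ of that augmented system. As in the previous proof, the latter infimum is within $C(\HH+h)$ of $V^{(\pi)}$. Take expectations.
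\end{proof}

\subsection*{Proofs of Section~\ref{ss:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instances.}
Take a maximal subset of $\{\pm d^{-1/2}\}^d$ whose distinct elements have inner products at most $1/2$. By Hoeffding's inequality, each of its elements has inner product above $1/2$ with a fraction at most $e^{-d/8}$ of the cube. The subset therefore has at least $e^{d/8}$ elements, and hence at least $2^{q_d}$, where $q_d=1\vee\lfloor d/6\rfloor\ge d/12$.

Choose $Q\le2^{q_d}$ of these unit vectors, $u_1,\dots,u_Q$. Given a matrix $(s_{ij})\in\{0,1\}^{p\times Q}$, define
\[
\K_i=\operatorname{conv}\Big\{\frac{1+s_{ij}}2\,u_j:j\in[Q]\Big\},\qquad
f_i(x,\theta)=\theta,\qquad g(x,0)=-\max_j\langle u_j,x\rangle,
\]
with $R_i=0$ and $\ell=0$. Every generator of $\K_i$ other than the $j$th has inner product at most $1/2$ with $u_j$. Thus $\max_{\theta\in\K_i}\langle u_j,\theta\rangle=(1+s_{ij})/2$. For pick-one sampling, it follows that
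\begin{equation}\label{eq:Vs}
V=-\frac12-\frac12\max_j\frac1p\sum_{i\in[p]}s_{ij},\qquad
V_\omega=-\frac12-\frac12\max_j\frac1N\sum_{(k,i)\in\omega}s_{ij}.
\end{equation}
Since $g$ is $1$-Lipschitz, $|V-V_\omega|\le\HH$.

\medbreak\noindent\textbf{Part (i).}
Let $q=q_d\wedge\lfloor p/2\rfloor\ge(d\wedge p)/12$ and $Q=2^q$, and identify $[Q]$ with $\{0,1\}^q$. Choose disjoint sets $G^0_b,G^1_b\subset[p]$, $b\in[q]$, each of size $\lfloor p/(2q)\rfloor$. Let $s_{ij}=1$ exactly when $i\in\bigcup_bG^{j_b}_b$. With $\beta=2\lfloor p/(2q)\rfloor/p\ge1/(2q)$, every column of $(s_{ij})$ has mean $q\beta/2$.

Let $N^0_b$ and $N^1_b$ count the activations in $G^0_b$ and $G^1_b$. The second maximum in \eqref{eq:Vs} equals
\[
\frac1N\sum_b(N^0_b\vee N^1_b)=\frac1{2N}\sum_b(N^0_b+N^1_b)+\frac1{2N}\sum_b|N^0_b-N^1_b|.
\]
The first term has mean $q\beta/2$. Each difference $N^0_b-N^1_b$ satisfies Lemma~\ref{lem:mom} with $v=N\beta$. Hence
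\[
\E[V-V_\omega]\ge\frac q{8N}\big(N\beta\wedge\sqrt{N\beta}\big)\ge\frac1{16}\big(1\wedge\sqrt{q/N}\big).
\]

\medbreak\noindent\textbf{Part (ii).}
Let $Q=2^{q_d}$ and $\delta=\frac12\wedge\frac14\sqrt{(\log Q)/N}$. Under $\PP_0$, the entries $s_{ij}$ are independent fair bits. Under $\PP_1$, one uniformly chosen column has mean $\frac12+\delta$ instead. We may reveal the whole row $i$ when neuron $i$ is inspected, and assume that exactly $N$ distinct neurons are inspected. Given the special column, the rows are i.i.d. So the sequence of revealed rows has the law of the first $N$ rows, whatever the strategy and its random seed.

The likelihood ratio of these rows is $Q^{-1}\sum_j\prod_{i\le N}(1+2\delta(2s_{ij}-1))$. Under $\PP_0$ the $Q$ products are independent, with mean one and second moment $(1+4\delta^2)^N\le Q^{1/4}$. The $\chi^2$ divergence is thus at most $(Q^{1/4}-1)/Q\le27/256<1/9$, and the total variation distance is at most $1/6$. Consequently, the two error probabilities of any test sum to at least $5/6$.

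Since $p\ge360(N\vee d)$ and $\log Q\le d$, we have $2p\delta^2/9\ge5\log Q$. Hence $Qe^{-2p\delta^2/9}\le1/16$. By Hoeffding's inequality, a union bound and \eqref{eq:Vs},
\[
\PP_0\Big(V\ge-\frac34-\frac\delta6\Big)\ge\frac{15}{16},\qquad
\PP_1\Big(V\le-\frac34-\frac\delta3\Big)\ge\frac{15}{16}.
\]
On these events, the test that compares $\widetilde V$ with $-\frac34-\frac\delta4$ is correct whenever $|\widetilde V-V|<\delta/12$. The probabilities of $|\widetilde V-V|\ge\delta/12$ under $\PP_0$ and $\PP_1$ therefore sum to at least $\frac56-\frac18>\frac23$. One of them exceeds $1/3$, and by averaging the same holds for some fixed matrix. Finally, $\delta\ge c(1\wedge\sqrt{d/N})$.
\end{proof}

\subsection*{Proofs of Section~\ref{ss:plain}}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
\textbf{Part (i).}
Let $W_{\nu a}=(\one_{\{a\in\omega^\nu\}}-\pi)/(MN)$ for $\nu\in[M]$ and $a\in\mathcal S$. Fix a control and an input, and let $x_t$ and $\hat x^\nu_t$ be the trajectories of \eqref{FM} and of \eqref{RM} with schedule $\omega^\nu$. Put
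\[
y_{k,i}(t)=\frac1h\int_{I_k\cap[0,t]}f_i(x_s,\vartheta_{i,s})\diff s,
\]
so that $\|y_a(t)\|\le L$. Subtracting the two equations gives
\[
\|\hat x^\nu_t-x_t\|\le M\Big\|\sum_aW_{\nu a}y_a(t)\Big\|+L\int_0^t\|\hat x^\nu_s-x_s\|\diff s.
\]
By (F4), $\sum_\nu\|\sum_aW_{\nu a}y_a(t)\|\le2L\|W\|_{\infty\to1}$. Averaging over $\nu$ and applying Gr\"onwall's inequality, we get
\[
\frac1M\sum_\nu\|\hat x^\nu_t-x_t\|\le2Le^L\|W\|_{\infty\to1}
\]
for every control, input and time. Hence $\sup_{\mathcal U}|\hat J_{h,M}-J|\le C\|W\|_{\infty\to1}$.

Regard the $M$ schedules as one schedule with $Mn$ steps, and let $(\nu_j,a_j)_j$ be the list given by Lemma~\ref{lem:sym}. The product $(s,s')\mapsto ss'$ is $\sqrt2$-Lipschitz on $\{\pm1\}^2$. By (F1), with a second independent family of signs $\epsilon'_j$,
\begin{align*}
\E\|W\|_{\infty\to1}
&\le\frac2{MN}\,\E\max_{s,s'}\sum_j\epsilon_js_{\nu_j}s'_{a_j}\\
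&\le\frac4{MN}\Big(\sum_\nu\E\Big|\sum_{j:\nu_j=\nu}\epsilon_j\Big|+\sum_a\E\Big|\sum_{j:a_j=a}\epsilon'_j\Big|\Big)\\
&\le\frac4{MN}\big(M\sqrt N+np\sqrt{\pi M}\big)=\frac4{\sqrt N}+\frac4{\sqrt{\pi M}}.
\end{align*}

\medbreak\noindent\textbf{Part (ii).}
Let $\sigma=1\wedge(\pi M)^{-1/2}$ and $\delta=\sigma/16$. Take $\X=\{0\}$, $\K_i=[0,1]$, $\ell=0$, and
\[
f_i(x,\theta)=\theta^2,\qquad R_i(\theta)=(1-\delta)\theta^2,\qquad g(x,0)=1-x.
\]
Let $c_{k,i}$ be the number of schedules that contain $(k,i)$, divided by $\pi M$. Then
\[
J(\vartheta)=1-\frac\delta p\sum_i\int_0^1\vartheta_{i,t}^2\diff t,\qquad
\hat J_{h,M}(\vartheta)=1+\frac1p\sum_{k,i}(1-\delta-c_{k,i})\int_{I_k}\vartheta_{i,t}^2\diff t.
\]
Thus $V=1-\delta$. Minimizers of $\hat J_{h,M}$ exist, and each of them vanishes almost everywhere on the slots with $c_{k,i}<1-\delta$. Writing $Y=(1-c_{1,1})_+$, we obtain
\[
\E J(\hat\vartheta)-V\ge\delta\,\PP(Y>\delta).
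\]
The variable $\pi Mc_{1,1}$ is binomial, with variance between $\pi M/2$ and $\pi M$. Hence $\E Y^2\le\sigma^2$, and Lemma~\ref{lem:mom} gives $\E Y=\frac12\E|c_{1,1}-1|\ge\sigma/8$. By the Cauchy--Schwarz inequality,
\[
\sigma/8\le\E Y\le\delta+\sigma\,\PP(Y>\delta)^{1/2}.
\]
So $\PP(Y>\delta)\ge2^{-8}$, and $\E J(\hat\vartheta)-V\ge2^{-12}\sigma$.
\end{proof}

\end{document}
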